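# Complex Quadratic Optimization with Few Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Huang showed that a positive semidefinite Hermitian form can be maximized over vectors with unit-modulus entries within the ratio $\pi/4$. We extend this guarantee, up to an arbitrarily small loss, to indefinite forms with few negative eigenvalues. If the matrix has a nonnegative diagonal and $r\ge1$ negative eigenvalues, of any magnitude, then a randomized algorithm attains the ratio $\pi/4-\varepsilon$ in time $2^{O(\varepsilon^{-4}r\ln^2(2r))}\,\mathrm{poly}(n)$. The condition on the diagonal is not needed if the variables range over the unit disc. The constant $\pi/4$ is NP-hard to improve, and we show that under the randomized Exponential Time Hypothesis no constant ratio is attainable in time $2^{O(r^b)}\mathrm{poly}(n)$ with $b<1$. We also prove that the worst-case gap of the standard SDP relaxation is $\ln r+O(\ln\ln r)$ as $r\to\infty$, with no restriction on $n$. In the real case our algorithm attains $2/\pi-\varepsilon$.

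**Keywords:** indefinite Hermitian forms, inertia, approximation ratio, randomized rounding, complex SDP relaxation.

**MSC subject classification:** 90C20, 90C22, 68W25.

## 1 Introduction

Goemans and Williamson [12] introduced the rounding of semidefinite programs (SDP) by normal random vectors in their work on max-cut. Nesterov [19] showed that the method gives the ratio $2/\pi$ for every positive semidefinite form in $\pm1$ variables. Zhang and Huang [24] studied the complex model

$$\text{(CP)}\qquad \max\ z^{\rm H}Qz\quad\text{s.t.}\quad |z_k|=1,\ k=1,\dots,n,$$

and proved the ratio $\pi/4$ for $Q\succeq0$; see also Ben-Tal, Nemirovski and Roos [4] and So, Zhang and Ye [21]. Hildebrand [13] added a term of order $n^{-1/2}$, as had been done in the real case by Frostig and Wang [11], building on [7]. The constant itself is final: Briët, Regev and Saket [8] proved that every fixed ratio above $\pi/4$ is NP-hard to attain.

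We therefore turn to the hypothesis $Q\succeq0$. Without it, the general guarantees fall to order $1/\ln n$. This was shown by Nemirovski, Roos and Terlaky [18] and Charikar and Wirth [9] in the real case, and in [21] for Hermitian matrices. Constant ratios are quasi-NP-hard to attain [1]. There are also bounds relative to the range of the objective [19, 23], but a single large negative eigenvalue can make that range far exceed the optimal value. Vavasis [22] used inertia as a parameter, at the opposite end of the scale: in maximization form, his objectives have few *positive* eigenvalues.

We show that the loss caused by indefiniteness is controlled by the number $r$ of negative eigenvalues. For Hermitian $Q$ with a nonnegative diagonal, a class that contains all positive semidefinite matrices, we prove the following.

- Problem (CP) has a randomized $(\pi/4-\varepsilon)$-approximation algorithm with running time $2^{O(\varepsilon^{-4}r\ln^2(2r))}\mathrm{poly}(n)$ (Theorem 3.4). In particular, the ratio $\pi/4-o(1)$ is attainable in polynomial time when $r=o(\ln n/(\ln\ln n)^2)$.
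- As $r\to\infty$, the standard relaxation can be rounded in polynomial time with ratio $1/(\ln r+O(\ln\ln r))$, and this matches its worst-case gap (Theorem 3.2 and Proposition 3.8).
- Under the randomized Exponential Time Hypothesis, the exponent in the first result cannot be reduced to $O(r^b)$ with $b<1$, for any constant ratio (Proposition 3.9).

We know of no earlier guarantee near $\pi/4$ for this class, even for $r=1$. For $r=0$ we add nothing to the known bounds.

The difficulty is that the negative part of $Q$ magnifies rounding errors without limit. Our rounding therefore satisfies $r$ linear equations exactly. It does so by a correction step, which is small when the relaxed solution has small covariance in a suitable weighted norm. We find such a solution by a random walk guided by SDP duality.

Several ingredients come from elsewhere. The weights are those of Lewis [16], and truncation of normal vectors is used in [9]. Reducing global correlation before rounding is due to Barak, Raghavendra and Steurer [3], and Raghavendra and Tan [20] applied it to cardinality constraints. Those papers condition in an SDP hierarchy, whereas we use an energy argument in the spirit of Frieze and Kannan [10]. Shrinking all means by a common factor appears in Austrin, Benabbas and Georgiou [2].

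Section 2 constructs the rounding. Section 3 applies it to quadratic programs: Subsection 3.1 treats the standard relaxation, Subsection 3.2 proves the main theorem, Subsection 3.3 covers discrete and constrained models, and Subsection 3.4 gives the lower bounds.

**Notation.** The field $\mathbf F$ is $\mathbf C$ or $\mathbf R$. We write $z^{\rm H}$ for the conjugate transpose and $\|z\|$ for the Euclidean norm. For Hermitian matrices, $A\bullet Z=\operatorname{tr}AZ$, and $\|z\|_A=(z^{\rm H}Az)^{1/2}$ if $A\succeq0$. The law $\mathcal N(0,Z)$ is the centered normal law with $\mathsf E\,yy^{\rm H}=Z$, circularly symmetric when $\mathbf F=\mathbf C$. The letter $g$ denotes a scalar $\mathcal N(0,1)$ variable, and $\gamma=\mathsf E|g|$. Thus $\gamma^2=\pi/4$ over $\mathbf C$ and $\gamma^2=2/\pi$ over $\mathbf R$. As is customary, we treat the solution of convex programs and scalar equations, eigendecomposition, and normal sampling as exact polynomial-time operations. Approximation algorithms succeed with probability at least $2/3$.

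## 2 Rounding Normal Vectors under Linear Equations

Throughout this section, $B\in\mathbf F^{r\times n}$ has rank $r\ge1$. We first need a way to reproduce $By$ by a vector with small entries. The following is a form of Lewis's lemma [16].

**Lemma 2.1** *One can compute a diagonal matrix $W\succeq0$ with $\operatorname{tr}W=r$ and a matrix $\Pi\in\mathbf F^{n\times n}$ such that $B\Pi=B$ and $\|\Pi y\|_\infty\le\|y\|_W$ for all $y$.*

*Proof.* Let $b_k$ be the columns of $B$. Maximize $|\det U|$ over $r\times r$ matrices with $\sum_k\|Ub_k\|\le r$. The feasible set is compact. By polar decomposition we may restrict to $U\succ0$, so maximizing $\ln\det U$ is a convex program.

At a maximizer put $c_k=Ub_k$, $w_k=\|c_k\|$ and $W=\operatorname{Diag}(w)$. Then $\sum_kw_k=r$, and $U$ maximizes the scale-invariant function $\ln|\det U|-r\ln\sum_k\|Ub_k\|$. Differentiating along $(I+tH)U$, for every Hermitian $H$, gives

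$$\sum_{k:\,w_k>0}c_kc_k^{\rm H}/w_k=I.\tag{1}$$

Define $(\Pi y)_k=c_k^{\rm H}UBy/w_k$ if $w_k>0$, and $(\Pi y)_k=0$ otherwise. By (1), $UB\Pi=UB$. Also $\|\Pi y\|_\infty\le\|UBy\|$. For a unit vector $h$, the Cauchy–Schwarz inequality and (1) give $|h^{\rm H}UBy|\le\sum_k|h^{\rm H}c_k||y_k|\le\|y\|_W$. □

For $T\ge0$, let $[y]_T$ be obtained by projecting each entry of $y$ onto $\{z\in\mathbf F:|z|\le T\}$. Define

$$R_T(y)=[y]_T+\Pi(y-[y]_T).$$

Then $BR_T(y)=By$. The second term is small when $y$ has light tails.

**Lemma 2.2** *Suppose that $\operatorname{Prob}\{|y_k|>s\}\le Ke^{-s^2/b^2}$ for all $k$ and $s\ge0$. With $\tau^2=Kb^2e^{-T^2/b^2}$ we have*

$$\mathsf E|y_k-[y_k]_T|^2\le\tau^2,\qquad \mathsf E\|R_T(y)-[y]_T\|_\infty^2\le r\tau^2 .$$

*Proof.* The first expectation is at most $\int_0^\infty2sKe^{-(T+s)^2/b^2}ds\le\tau^2$. The second is at most $\mathsf E\|y-[y]_T\|_W^2\le r\tau^2$. □

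The next two lemmas show that a normal variable with nonzero mean can be rounded as efficiently as a centered one.

**Lemma 2.3** *For every real $\theta$, we have $\mathsf E|\cos\theta+g\sin\theta|\ge\gamma$.*

*Proof.* Put $\zeta=\cos\theta+g\sin\theta$. Over $\mathbf C$, for $t>0$,

$$\mathsf Ee^{-t|\zeta|^2}=\frac1{1+t\sin^2\theta}\exp\Big(-\frac{t\cos^2\theta}{1+t\sin^2\theta}\Big)\le\frac1{1+t}=\mathsf Ee^{-t|g|^2},$$

because $e^{-x}\le1/(1+x)$ for $x\ge0$. Over $\mathbf R$, the two expectations are the square roots of these expressions with $2t$ in place of $t$, so the same inequality holds. Now use $|z|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t|z|^2})t^{-3/2}dt$. □

**Lemma 2.4** *Let $0<\delta\le1/2$ and $\kappa=\gamma-\delta$. Let $\mu\in\mathbf F$ and $s\ge0$ satisfy $|\mu|^2+s^2\le1$. There is a $(10/\delta)$-Lipschitz function $f:\mathbf F\to\mathbf F$ with $|f|\le1$ such that, for $y=sg$,*

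$$\mathsf Ef(y)=\kappa\mu,\qquad \mathsf Ef(y)\bar y=\kappa s^2 .$$

*Proof.* The function $\varphi(z)=[z/\delta]_1$ is $(1/\delta)$-Lipschitz, and $\varphi(z)\bar z\ge|z|-\delta$. For $0\le\theta\le\pi/2$ put

$$a(\theta)=\mathsf E\,\varphi(\cos\theta+g\sin\theta),\qquad b(\theta)=\mathsf E\,\varphi(\cos\theta+g\sin\theta)\bar g .$$

These functions are continuous, and they are real by conjugation symmetry. Lemma 2.3 gives

$$a(\theta)\cos\theta+b(\theta)\sin\theta\ge\kappa.\tag{2}$$

The pair $(a,b)$ equals $(1,0)$ at $\theta=0$. At $\theta=\pi/2$ it equals $(0,b_0)$ with $b_0\ge\kappa$.

If $s=0$, take $f=\kappa\mu$. If $0<s\le1/10$, take $f(y)=\kappa\mu+(\kappa s/b_0)\varphi(y/s)$. This has the required moments and Lipschitz constant, and $|f|\le\gamma+1/10<1$.

Let $s>1/10$. Replacing $f(y)$ by $\omega f(\bar\omega y)$, with $|\omega|=1$, reduces the claim to $\mu\ge0$. The function $sa(\theta)-\mu b(\theta)$ is positive at $0$ and nonpositive at $\pi/2$. At one of its zeros we have $(a,b)=t(\mu,s)$ for a real $t$. Since $0\le\mu\cos\theta+s\sin\theta\le1$, inequality (2) forces $t\ge\kappa$. Then

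$$f(y)=\frac\kappa t\,\varphi\Big(\cos\theta+\frac ys\sin\theta\Big)$$

has all the stated properties. □

These facts combine into the rounding theorem.

**Theorem 2.5** *Let $0<\delta\le1/2$, $\kappa=\gamma-\delta$, $\eta>0$ and $\beta=10\sqrt\eta/\delta$. Suppose that $Z\succeq\mu\mu^{\rm H}$, that $Z_{kk}\le1$ for all $k$, and that*

$$W^{1/2}(Z-\mu\mu^{\rm H})W^{1/2}\preceq\eta I.\tag{3}$$

*Then one can generate random vectors $x,c\in\mathbf F^n$ such that*

1. *$\|x\|_\infty\le1$ and $\mathsf E\,xx^{\rm H}\succeq\kappa^2Z$;*
2. *$B(x-c)=\kappa B\mu$ for every outcome;*
3. *$\mathsf E|c_k|^2\le64\beta^2$ for all $k$, and $\mathsf E\|c\|_\infty^2\le\beta^2(4+2\sqrt{\ln r})^2$.*

*Proof.* Put $\Sigma=Z-\mu\mu^{\rm H}$ and $y=\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$. Let $f_k$ be the function of Lemma 2.4 for $(\mu_k,\sqrt{\Sigma_{kk}})$, and set $x_k=f_k(y_k)$.

Write $x=\kappa(\mu+y)+e$. Then $e_k$ is a function of $y_k$ with $\mathsf Ee_k=\mathsf Ee_k\bar y_k=0$. Each $y_l$ is a multiple of $y_k$ plus a centered variable independent of $y_k$, so $\mathsf Ee_k\bar y_l=0$. Hence $\mathsf E\,xx^{\rm H}=\kappa^2Z+\mathsf E\,ee^{\rm H}$, which proves the first assertion.

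Next put

$$u=\Pi(x-\kappa\mu),\qquad T=2\beta\sqrt{\ln r},\qquad c=R_T(u).$$

Then $Bc=Bu=B(x-\kappa\mu)$, which is the second assertion.

For two values $\xi,\xi'$, Lemma 2.1 and (3) give

$$|u_k-u_k'|\le\|x-x'\|_W\le\frac{10}\delta\|y-y'\|_W\le\beta\|\xi-\xi'\|.$$

Moreover $\mathsf Eu_k=0$. The Gaussian concentration inequality [15] states that a real $\beta$-Lipschitz function of $\xi$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2\beta^2)}$. Applying it to the real and imaginary parts of $u_k$ yields

$$\operatorname{Prob}\{|u_k|>s\}\le4e^{-s^2/(4\beta^2)}.$$

Lemma 2.2 at level $0$ gives $\mathsf E|u_k|^2\le16\beta^2$. At level $T$ it gives $\mathsf E\|c-[u]_T\|_\infty^2\le16\beta^2$. The third assertion follows from the triangle inequality in $L^2$. □

## 3 Indefinite Quadratic Programs and SDP Relaxations

For a Hermitian matrix $Q\in\mathbf F^{n\times n}$, consider

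$$\text{(DP)}\qquad\max\ z^{\rm H}Qz\quad\text{s.t.}\quad z\in\mathbf F^n,\ \|z\|_\infty\le1,$$

$$\text{(SDP)}\qquad\max\ Q\bullet Z\quad\text{s.t.}\quad Z\succeq0,\ Z_{kk}\le1,\ k=1,\dots,n.$$

Denote their optimal values by $v=v(Q)$ and $\sigma=\sigma(Q)$, so that $0\le v\le\sigma$.

Suppose that the diagonal of $Q$ is nonnegative. As a function of $z_k$, the objective is $Q_{kk}|z_k|^2+2\operatorname{Re}(\bar z_kh)$ plus a constant, where $h$ does not depend on $z_k$. It is maximized at $z_k=h/|h|$, or at $z_k=1$ if $h=0$. Thus one pass through the coordinates turns a feasible point of (DP) into a feasible point of (CP) that is at least as good. Likewise, (SDP) then has the same value as the relaxation with $Z_{kk}=1$ used in [24]. It therefore suffices to study (DP), for which we make no assumption on the diagonal.

If $Q\preceq0$, then $z=0$ is optimal. If $Q\succeq0$, then [19, 24] apply. In Subsections 3.1 and 3.2 we may thus assume that $v>0$ and that $Q$ has exactly $r\ge1$ negative eigenvalues.

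### 3.1 The Standard Relaxation

We begin by splitting $Q$ so that its positive part is controlled by $\sigma$.

**Lemma 3.1** *One can compute a decomposition $Q=P-B^{\rm H}B$, with $P\succeq0$ and $B\in\mathbf F^{r\times n}$ of rank $r$, such that every random vector $y$ satisfies*

$$\mathsf E\|y\|_P^2\le2\sigma\max_k\mathsf E|y_k|^2.\tag{4}$$

*Proof.* Problem (SDP) is strictly feasible. Its dual minimizes $\operatorname{tr}D$ over diagonal $D\succeq0$ with $D\succeq Q$. Adding $(\sigma/n)I$ to a dual solution gives a diagonal $D\succ0$ with $D\succeq Q$ and $\operatorname{tr}D=2\sigma$.

Write $D^{-1/2}QD^{-1/2}=A_+-A_-$, where $A_\pm$ are the spectral positive and negative parts. Then $A_+\preceq I$, and $A_-$ has rank $r$ by the law of inertia. Take $P=D^{1/2}A_+D^{1/2}$ and $B^{\rm H}B=D^{1/2}A_-D^{1/2}$. Since $P\preceq D$, (4) follows. □

From now on $W$, $\Pi$ and $R_T$ refer to this $B$.

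**Theorem 3.2** *Let $0<\delta<1/9$. Put $T^2=\ln(r/\delta^2)$ over $\mathbf C$, and $T^2=2\ln(2r/\delta^2)$ over $\mathbf R$. A randomized algorithm finds, in time $\mathrm{poly}(n,1/\delta)$, a feasible point of (DP) with value at least*

$$\rho=\frac{1-9\delta}{(T+\delta)^2}\,\sigma .$$

*Proof.* Let $Z$ solve (SDP), draw $y\sim\mathcal N(0,Z)$, and set $z=R_T(y)$. Lemma 2.2 applies with $K=1$, and with $b^2=1$ over $\mathbf C$ or $b^2=2$ over $\mathbf R$. In both cases $r\tau^2=\delta^2$. Therefore

$$\mathsf E|z_k-y_k|^2\le4\delta^2,\qquad\mathsf E\|z\|_\infty^2\le(T+\delta)^2.$$

Since $Bz=By$, the Cauchy–Schwarz inequality and (4) give

$$\mathsf E\,z^{\rm H}Qz\ge\mathsf E\,y^{\rm H}Qy-2\,\mathsf E\,\|y\|_P\|z-y\|_P\ge(1-8\delta)\sigma.$$

Thus $X=z^{\rm H}Qz-\rho\|z\|_\infty^2$ has mean at least $\delta\sigma$.

We also have $X\le2\sigma\|z\|_\infty^2$, $\|z\|_\infty\le T+\|y\|_W$ and $\mathsf E\|y\|_W^4\le3r^2$. Another use of Cauchy–Schwarz gives

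$$\operatorname{Prob}\{X>0\}\ge\frac{\delta^2}{32(T^4+3r^2)}.$$

When $X>0$, the point $z/\|z\|_\infty$ has value above $\rho$. Polynomially many trials therefore suffice. □

Taking $\delta=1/18$ gives, over both fields,

$$\sigma\le40\ln(2r)\,v.\tag{5}$$

Over $\mathbf C$ and for large $r$, taking $\delta=1/\ln r$ gives

$$\sigma\le(\ln r+2\ln\ln r+O(1))\,v.\tag{6}$$

### 3.2 Continuous Quadratic Optimization with Ratio $\pi/4-\varepsilon$

To use Theorem 2.5, we need a relaxed solution of high value that satisfies the nonconvex condition (3). For $0\le\lambda\le\sigma$, let

$$S_\lambda=\{(\mu,Z):\ Z\succeq\mu\mu^{\rm H},\ \ Z_{kk}\le1\ \text{for all }k,\ \ Q\bullet Z\ge\lambda\}.$$

This set is nonempty and compact. By the Schur complement, it is defined by linear matrix inequalities.

**Lemma 3.3** *Let $0<\eta\le1$. There is a randomized procedure that solves at most $8r/\eta+1$ semidefinite programs of size polynomial in $n$ and has the following property. If $\lambda\le v$, then with probability at least $48^{-8r/\eta}$ it returns a point of $S_\lambda$ satisfying (3).*

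*Proof.* For $a\in\mathbf F^n$ define

$$M_a(\mu,Z)=W^{1/2}(Z-\mu\mu^{\rm H})W^{1/2}+(W^{1/2}\mu-a)(W^{1/2}\mu-a)^{\rm H}.$$

The terms quadratic in $\mu$ cancel, so $M_a$ is affine in $(\mu,Z)$. By the minimax theorem,

$$\min_{S_\lambda}\lambda_{\max}(M_a)=\max_{Y\succeq0,\ \operatorname{tr}Y=1}\ \min_{S_\lambda}\,Y\bullet M_a .$$

Solving this primal-dual pair, we obtain at least one of the following:

- (i) a point of $S_\lambda$ with $M_a\preceq\eta I$;
- (ii) a matrix $Y\succeq0$ of trace one with $Y\bullet M_a\ge\eta/2$ throughout $S_\lambda$.

Start with $a=0$. In case (i), return the point, which satisfies (3). Otherwise write $Y=\sum_j\nu_je_je_j^{\rm H}$ with orthonormal $e_j$, and draw the unit vector

$$h=\omega\sum_j\epsilon_j\sqrt{\nu_j}\,e_j .$$

Here the $\epsilon_j$ are independent random signs. The factor $\omega$ is independent and uniform on $\{\pm1,\pm i\}$, or on $\{\pm1\}$ over $\mathbf R$. Replace $a$ by $a+\sqrt{\eta/8}\,h$ and solve again. Allow at most $J=\lfloor8r/\eta\rfloor$ updates.

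For the analysis, fix an optimal solution $z_*$ of (DP), and put $d=W^{1/2}z_*-a$. Initially $\|d\|^2\le r$. Since $\lambda\le v$, the pair $(z_*,z_*z_*^{\rm H})$ belongs to $S_\lambda$, and at this pair $M_a=dd^{\rm H}$. Hence in case (ii)

$$\mathsf E|h^{\rm H}d|^2=d^{\rm H}Yd\ge\eta/2.\tag{7}$$

Expanding the fourth moment in the signs gives $\mathsf E|h^{\rm H}d|^4\le3(\mathsf E|h^{\rm H}d|^2)^2$. By the Paley–Zygmund inequality, $|h^{\rm H}d|^2\ge\eta/4$ with probability at least $1/12$. On that event, at least one value of $\omega$ gives $\operatorname{Re}h^{\rm H}d\ge\sqrt{\eta/8}$.

Thus each update, with conditional probability at least $1/48$, decreases $\|d\|^2$ by at least $\eta/8$. After $J$ such updates we would have $\|d\|^2<\eta/8$, which excludes (7). So case (i) is reached with probability at least $48^{-J}$. □

We can now prove the main result.

**Theorem 3.4** *Let $Q$ be Hermitian with at most $r$ negative eigenvalues, where $r\ge1$, and let $0<\varepsilon<1$. A randomized algorithm finds, in time*

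$$2^{O(\varepsilon^{-4}r\ln^2(2r))}\,\mathrm{poly}(n),$$

*a feasible point of (DP) with value at least $(\pi/4-\varepsilon)v$ over $\mathbf C$, and at least $(2/\pi-\varepsilon)v$ over $\mathbf R$. If the diagonal of $Q$ is nonnegative, the same holds with the constraints $|z_k|=1$.*

*Proof.* As explained above, we may take $r$ to be the exact number of negative eigenvalues and consider only (DP). Set

$$\delta=\frac\varepsilon{10},\qquad\beta=\frac\delta{1280\ln(2r)},\qquad\eta=\Big(\frac{\beta\delta}{10}\Big)^2 .$$

Try every multiple $\lambda\in[0,\sigma]$ of $\delta\sigma/(40\ln(2r))$. By (5), one of them satisfies $(1-\delta)v\le\lambda\le v$. Consider this $\lambda$, and suppose that the procedure of Lemma 3.3 returns $(\mu,Z)$. Generate $x$ and $c$ by Theorem 2.5, and put

$$z=x-c,\qquad\hat z=\frac z{1+\|c\|_\infty}.$$

The point $\hat z$ is feasible.

The negative part of the objective is controlled for every outcome:

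$$\|Bz\|^2=\kappa^2\|B\mu\|^2\le\kappa^2\,B^{\rm H}B\bullet Z.$$

For the positive part, Theorem 2.5 and (4) give

$$\mathsf E\|z\|_P^2\ge\mathsf E\|x\|_P^2-2\,\mathsf E\,\|x\|_P\|c\|_P\ge\kappa^2P\bullet Z-32\beta\sigma .$$

By (5), $32\beta\sigma\le\delta v$. Subtracting the two estimates, we obtain

$$\mathsf E\,z^{\rm H}Qz\ge\kappa^2\lambda-\delta v\ge(\gamma^2-4\delta)v.$$

It remains to account for the rescaling. Since $\hat z^{\rm H}Q\hat z\le v$,

$$z^{\rm H}Qz\le\hat z^{\rm H}Q\hat z+(2\|c\|_\infty+\|c\|_\infty^2)\,v.$$

Theorem 2.5 and the choice of $\beta$ give $\mathsf E\|c\|_\infty^2\le\delta^2$. Hence

$$\mathsf E\,\hat z^{\rm H}Q\hat z\ge(\gamma^2-7\delta)v.$$

Markov's inequality for the nonnegative variable $v-\hat z^{\rm H}Q\hat z$ now yields

$$\operatorname{Prob}\{\hat z^{\rm H}Q\hat z\ge(\gamma^2-\varepsilon)v\}\ge\frac{3\delta}{1-\gamma^2+10\delta}\ge\delta.$$

For each $\lambda$, run the search and the rounding $\lceil2\delta^{-1}48^{8r/\eta}\rceil$ times, and output the best point found. This succeeds with probability at least $1-e^{-2}$. Since $1/\eta=O(\varepsilon^{-4}\ln^2(2r))$, the running time is as claimed. □

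If $r=o(\ln n/(\ln\ln n)^2)$, we may take $\varepsilon=(r\ln^2(2r)/\ln n)^{1/4}$. This gives the ratio $\pi/4-o(1)$ in polynomial time.

### 3.3 Shifted, Discrete and Constrained Models

The usual way to apply the theorem of [24] to an indefinite matrix is to shift its smallest eigenvalue to zero. Theorem 3.4 allows the shift to ignore the $r$ smallest eigenvalues.

**Corollary 3.5** *Let $Q$ have a nonnegative diagonal and eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $1\le r<n$, $t=\max\{0,-\lambda_{r+1}\}$ and $\alpha=\pi/4-\varepsilon$. In the time of Theorem 3.4, one can find a feasible point of (CP) with value at least $\alpha v-(1-\alpha)nt$.*

*Proof.* Apply Theorem 3.4 to $Q+tI$. On the feasible set of (CP), the shift adds the constant $nt$. □

Next consider the discrete model of [24], for an integer $m\ge2$:

$$(\mathrm P_m)\qquad\max\ z^{\rm H}Qz\quad\text{s.t.}\quad z_k^m=1,\ k=1,\dots,n.$$

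**Corollary 3.6** *Let $Q$ be Hermitian with a nonnegative diagonal and at most $r$ negative eigenvalues. In the time of Theorem 3.4, problem $(\mathrm P_m)$ can be approximated within $2/\pi-\varepsilon$ for $m=2,4$, and within $\frac\pi4\cos^2\frac\pi m-\varepsilon$ for every $m\ge3$.*

*Proof.* For $m=2$, use the real matrix $(Q+\bar Q)/2$, which has at most $2r$ negative eigenvalues. For $m=4$, write $z=(1+i)(x+iy)/2$ with $x,y\in\{\pm1\}^n$. The resulting real form has a nonnegative diagonal and at most $2r$ negative eigenvalues.

For general $m\ge3$, multiply the solution from Theorem 3.4 by $\cos(\pi/m)$. Each entry then lies in the convex hull of the $m$th roots of unity. The objective is convex in each entry, so the entries can be moved to roots, one at a time, without loss. □

Finally, let $V\subseteq\mathbf F^n$ be a subspace of codimension $s$. Let $v_V$ be the value of (DP) with the additional constraint $z\in V$. With $E$ the orthogonal projector onto $V$, put

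$$Q_M=EQE-M(I-E),\qquad\text{where }0<\delta<1,\ \ M>0,\ \ M\ge v_V/\delta.$$

Given $z$ with $\|z\|_\infty\le1$, let $t=\|z-Ez\|$ and $z'=Ez/(1+t)$. Then $z'\in V$ and $\|z'\|_\infty\le1$. Put $q=\max\{0,z'^{\rm H}Qz'\}\le v_V$. Maximizing over $t$ gives

$$z^{\rm H}Q_Mz\le(1+t)^2q-Mt^2\le\frac{qM}{M-q}\le\frac q{1-\delta}.\tag{8}$$

In particular, $v_V\le v(Q_M)\le v_V/(1-\delta)$.

**Corollary 3.7** *The guarantee of Theorem 3.4 for (DP) remains valid under $s$ additional homogeneous linear equations, with $r+s$ in place of $r$.*

*Proof.* Take $\delta=\varepsilon/2$ and $M=(1+n\|Q\|)/\delta$. The matrix $Q_M$ has at most $r+s$ negative eigenvalues. Apply Theorem 3.4 to it with accuracy $\varepsilon/2$, and return the better of $z'$ and $0$. The claim follows from (8). □

### 3.4 Limits on the Dependence on $r$

In this subsection $\mathbf F=\mathbf C$. Both lower bounds start from a positive semidefinite $Q$ and a subspace $V\subseteq\mathbf C^N$. We first convert these data into an instance of (CP).

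Let $G:\mathbf C^{NL}\to\mathbf C^N$ average consecutive blocks of $L$ coordinates, and put

$$Q'=G^{\rm H}Q_MG+(M/L^2)I.$$

The diagonal entries of $Q_M$ are at least $-M$, so $Q'$ has a nonnegative diagonal. It has at most $N$ negative eigenvalues. Since $G$ maps the unit polydisc onto the unit polydisc,

$$v_V\le v(Q')\le\frac{v_V}{1-\delta}+\frac{MN}L.\tag{9}$$

Moreover, $\sigma(Q')\ge Q\bullet Z$ whenever $Z$ is feasible for (SDP) and has range in $V$. To see this, repeat each row and column of $Z$ $L$ times.

The first bound shows that (6) is sharp up to the coefficient of $\ln\ln r$. It uses the familiar example of a Euclidean norm maximized over an intersection of slabs; compare [18].

**Proposition 3.8** *For every sufficiently large $r$, there is a Hermitian matrix with a nonnegative diagonal and at most $r$ negative eigenvalues for which $\sigma/v\ge\ln r-5\ln\ln r$.*

*Proof.* Put $d=\lceil\ln^2r\rceil$, $\ell=\ln(r/d^2)$ and $s=1-e^{-\ell/(d-1)}$. Since $\ell^2\le d$, we have $s\ge(\ell-1)/d$.

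Let $A\in\mathbf C^{r\times d}$ have independent rows, uniform on the unit sphere. For a fixed unit vector $x$,

$$\operatorname{Prob}\{|(Ax)_k|^2\ge s\}=(1-s)^{d-1}=d^2/r.$$

Thus $\|Ax\|_\infty^2<s$ with probability at most $e^{-d^2}$. The sphere has a $d^{-2}$-net with at most $(3d^2)^{2d}$ points. By the union bound, for large $r$ there is an $A$ such that every unit vector $x$ satisfies

$$\|Ax\|_\infty^2\ge(\sqrt s-d^{-2})^2\ge(\ell-2)/d.$$

Let $N=r$, let $V$ be the range of $A$, and choose $Q\succeq0$ with $A^{\rm H}QA=I$. Then $v_V\le d/(\ell-2)$. On the other hand, $Z=AA^{\rm H}$ has unit diagonal and $Q\bullet Z=d$. By (9), for small $\delta$ and large $L$,

$$\sigma(Q')/v(Q')\ge\ell-3\ge\ln r-5\ln\ln r.\qquad\square$$

For the second bound we use the randomized Exponential Time Hypothesis. By the sparsification lemma [14], it implies that 3SAT formulas of size $m$ cannot be decided with bounded error in time $2^{o(m)}$.

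A *projection game* consists of a bipartite graph, alphabets $\mathcal A$ and $\mathcal B$ for its left and right vertices, and a map $\pi_e:\mathcal A\to\mathcal B$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label. The value of the game is the largest fraction of edges that one labeling satisfies.

Moshkovitz and Raz [17] proved that, for every fixed $\theta>0$, there is a polynomial-time reduction from 3SAT formulas of size $m$ to projection games of size $m^{1+o(1)}$ over fixed alphabets. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\theta$. Our use of this result is in the spirit of the reductions in [1, 6], with attention to the inertia. See [5] for earlier hardness results on norm maximization.

**Proposition 3.9** *Fix $\alpha\in(0,1)$ and $b\in(0,1)$. Under the randomized Exponential Time Hypothesis, no randomized algorithm attains the ratio $\alpha$ for (CP), on all rational matrices with a nonnegative diagonal, in time $2^{O(r^b)}$ times a polynomial in the input size.*

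*Proof.* Take a game as above with $\theta=\alpha/10$. Attach a vector $x_u\in\mathbf C^{\mathcal A}$ to each left vertex $u$ and a vector $x_w\in\mathbf C^{\mathcal B}$ to each right vertex $w$. Discard isolated vertices, and impose

$$x_w(j)=\sum_{i:\,\pi_e(i)=j}x_u(i)\qquad\text{for all }e=(u,w),\ j\in\mathcal B.\tag{10}$$

Let $V$ consist of the resulting vectors with coordinates $z_{u,s}=s^{\rm T}x_u$, where $s\in\{\pm1\}^{\mathcal A}$. There are $N\le m^{1+o(1)}$ coordinates. They determine all $x_u$ and $x_w$ through rational linear maps. Let $Q\succeq0$ be a rational matrix that represents, on $V$, the average of $\|x_w\|^2$ over the edges $(u,w)$.

If a labeling satisfies every edge, its indicator vectors show that $v_V\ge1$.

Conversely, let $z\in V$ satisfy $\|z\|_\infty\le1$. The real and imaginary parts of each $x_u$ have $\ell_1$ norm at most $1$. Hence $\|x_u\|_1\le2$ and $\|x_w\|_1\le2$. Label the vertices independently, giving each label a probability at least half the modulus of its entry. By (10), an edge $(u,w)$ is satisfied with probability at least $\|x_w\|^2/4$. Thus $v_V$ is at most four times the value of the game.

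Form $Q'$ with $\delta=1/2$, $M=8$ and $L=\lceil8N/\theta\rceil$. This rational matrix is computable in polynomial time. By (9), $v(Q')\ge1$ for satisfiable formulas, and $v(Q')\le9\theta<\alpha$ for unsatisfiable ones. An algorithm with ratio $\alpha$ distinguishes the two cases. Since $r\le N$, it would decide 3SAT in time $2^{m^{b+o(1)}}$. □
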